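# A Short Proof for Steiner Tree Reoptimization under Terminal Removal and Edge Cost Increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a minimum Steiner tree is given, and then one terminal becomes a non-terminal or one edge becomes more expensive. Bilò and Zych showed how to approximate the new optimum within (3σ−2)/(2σ−1)+ε and (2σ−1)/σ+ε, respectively, where σ is the ratio of any Steiner tree approximation algorithm. Bilò later lowered both ratios to 1+ε. We give one short proof of the ratio 1+ε for both problems. The algorithm deletes from the given tree one path at the modification and a constant number of its most expensive paths, and then reconnects the terminals optimally. It runs in time f(ε) times a fixed polynomial in the input size. The analysis uses no structure theorem on Steiner trees.

## 1 Introduction

A network designed at great computational expense may soon face slightly different requirements, for instance when a customer leaves or a link goes up in price. Reoptimization, a term due to Schäffter [8], studies how much the old solution helps in solving the new instance.

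For the Minimum Steiner Tree (SMT) problem, changes to the terminal set and to edge costs were studied in [2, 4, 10]. Given an optimal old tree and a σ-approximation algorithm for SMT, Bilò and Zych [3, Lemmas 5 and 6] obtained the ratio (3σ−2)/(2σ−1)+ε for the removal of one terminal and (2σ−1)/σ+ε for the increase of one edge cost. Their proof finds binary subtrees in the new optimum by a minimum cut argument, guesses their top levels, and balances several candidate solutions. Goyal and Mömke [7] improved both ratios using the theorem of Borchers and Du [5] on k-restricted Steiner trees.

The closest work to ours is that of Bilò [1], who reached 1+ε. His algorithms convert pieces of the old tree into k-restricted trees by the Borchers–Du construction and try deleting every small set of full components. His analysis also converts the new optimum, and then exchanges full components back and forth between the two solutions. Each modification has its own preprocessing and its own analysis.

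We reprove the ratio 1+ε for both modifications, for arbitrary nonnegative edge costs and, as in [3], an optimal old tree. Since σ ≥ 1, this contains both results of [3]. The proof needs no k-restricted trees, metric closures, guessing or σ-approximation algorithm. It consists of one elementary fact about trees (Lemma 2), applied once to the old optimum and once to the new one. The only outside result is the Dreyfus–Wagner algorithm, which is called once and plays no part in bounding the ratio. Because nothing is guessed, the degree of the polynomial running time is independent of ε, unlike the bound in [1].

Several ideas are borrowed. Exchanging pieces in both directions and averaging a telescoping sum is the strategy of [1]. Optimal reconnection of a forest with few trees comes from Böckenhauer et al. [4]. Routing Steiner vertices down to terminals is familiar from [5], and the exponentially small cost of such a route after its first few branchings is exploited in [3, 10]. Key paths are standard in local search; see [9]. Our contribution is to carry out the exchange directly on the key paths of the two unmodified trees, and to observe that the most expensive ones suffice.

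## 2 Preliminaries

Let G = (V,E) be a connected graph. We identify subgraphs with their edge sets, and write c(F) for the total cost of F ⊆ E under a cost function c.

**Definition 1.** An instance (G,c,S) of SMT consists of G, costs c : E → ℚ≥0, and a set S ⊆ V of terminals. A *Steiner tree* is a tree in G containing S. The task is to find one of minimum cost.

In each of the following problems we receive an instance (G,c,S), a minimum Steiner tree Opt for it, and a new instance (G,c′,S′), for which a cheap Steiner tree is sought.

1. **Terminal Removal:** c′ = c and S′ = S ∖ {t} for some t ∈ S.
2. **Edge Cost Increase:** S′ = S, and c′ = c except on one edge e\*, where c′(e\*) > c(e\*).

Neither cost function has to be metric. We fix a minimum Steiner tree Opt′ for the new instance. We assume |S′| ≥ 2, as otherwise the problem is trivial.

An edge set F *splits* S into *parts*, namely the nonempty intersections of S with the components of (V,F). It *connects* S if there is only one part. A set that connects S can be pruned, at no extra cost, to a Steiner tree all of whose leaves are terminals. We take all Steiner trees, including Opt and Opt′, to be pruned.

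The *key vertices* of a Steiner tree T are its terminals and its vertices of degree at least three. They divide T into edge-disjoint *key paths*. Regarding each key path as one edge turns T into a tree on its key vertices, which gives the following.

**Observation 1.** After the deletion of at most k key paths, a Steiner tree for S splits S into at most k+1 parts.

For a cost function w, let top_k(T,w) be the union of the k most expensive key paths of T, or all of T if it has fewer than k. Ties are broken in a fixed order, so these sets grow with k.

## 3 Terminal Removal

We start with two lemmas on completing an edge set that splits the terminals into few parts. The first is the reconnection step of [4]. It uses the result of Dreyfus and Wagner [6] that an SMT instance I with p terminals can be solved exactly in time 3^p · poly(|I|).

**Lemma 1.** *Let I = (G,c,S), and let F split S into p parts. A cheapest edge set that contains F and connects S can be found in time 3^p · poly(|I|).*

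*Proof.* Choose one terminal from each part. A superset of F connects S exactly when it connects the chosen terminals. So give the edges of F cost zero, compute a minimum Steiner tree for the chosen terminals, and add it to F. ∎

The second lemma says that any Steiner tree can complete such a set for little more than the price of its few most expensive key paths. The tree need not be optimal.

**Lemma 2.** *Let T be a Steiner tree for S, let w be a nonnegative cost function, and let h, m ≥ 1 be integers. If F ⊆ E splits S into at most m+1 parts, then there is X ⊆ T such that F ∪ X connects S and*

$$w(X)\le w\big(\mathrm{top}_{(2h+1)m}(T,w)\big)+\frac{2m}{2^{h}}\,w(T).$$

*Proof.* Regard the key paths of T as edges, and root T at a terminal. Every non-terminal then has at least two children. Let T_v be the subtree rooted at v.

The *descent* from v repeatedly moves to a child x with the smallest w(T_x), until it is at a terminal φ(v). In particular, φ(v) = v if v is a terminal. Each step at least halves the cost of the subtree rooted at the current vertex. Hence the portion of a descent after its first h steps, which we call its *tail*, costs at most w(T)/2^h.

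Start with X = ∅, and suppose that two terminals s and s′ lie in different components of (V, F ∪ X). Since φ(s) = s and φ(s′) = s′, the path from s to s′ in T has an edge uv with φ(u) and φ(v) in different components. Add uv and the descents from u and v to X. This joins φ(u) to φ(v), so the number of parts drops.

After at most m such rounds, F ∪ X connects S. The set X is then a union of at most (2h+1)m key paths and at most 2m tails. ∎

We now describe the algorithm. For 0 < ε ≤ 1, put q = ⌈5/ε⌉. Let h be the least positive integer with 2^h ≥ 4q(4h+2)^{2q}, and put

$$b=4h+2,\qquad K=b^{2q}.$$

Then h = O(q log q) and K = 2^{O(q log q)}. The parameters are chosen so that Lemma 2 with m = 2k has the following form: if 1 ≤ k ≤ K and F splits S into at most k+2 parts, then F can be completed by a set X with

$$w(X)\le w\big(\mathrm{top}_{bk}(T,w)\big)+w(T)/q. \tag{1}$$

Besides the reoptimization instance, the algorithm receives one key path L of Opt, which will mark the place of the modification.

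---

**Algorithm 1**

**Input:** (G,c,S), Opt, (G,c′,S′), a key path L of Opt, and ε.

1. Let w be zero on L and equal to c elsewhere.
2. Let F := Opt ∖ (L ∪ top_K(Opt,w)).
3. Using Lemma 1, find an edge set Sol of minimum c′-cost that contains F and connects S′.

**Output:** Sol, pruned to a Steiner tree for S′.

---

The next lemma analyzes the algorithm for both modifications at once.

**Lemma 3.** *Let c ≤ c′, S′ ⊆ S and |S ∖ S′| ≤ 1. Suppose that*

*(i) c′ = c on Opt ∖ L, and*

*(ii) c(Opt ∖ L) ≤ 2c′(Opt′).*

*Then Algorithm 1 returns a Steiner tree for S′ of c′-cost at most (1+ε)c′(Opt′). Its running time is 3^K times a fixed polynomial in the input size.*

*Proof.* By Observation 1, F splits S′ into at most K+2 parts, so Lemma 1 gives the running time.

Write A_k = top_k(Opt,w) and B_k = top_k(Opt′,c′). Fix an integer k with 1 ≤ k ≤ K/b².

First we repair the old tree with the new one. The set Opt ∖ (L ∪ A_k) contains F and splits S′ into at most k+2 parts. By (i), its c′-cost is w(Opt) − w(A_k). Complete it by (1), using the tree Opt′ and the costs c′. The result is a candidate in step 3, so

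$$c'(\mathrm{Sol})\le w(\mathrm{Opt})-w(A_k)+c'(B_{bk})+c'(\mathrm{Opt}')/q. \tag{2}$$

Next we repair the new tree with the old one. The set Opt′ ∖ B_{bk} splits S′ into at most bk+1 parts, and hence S into at most bk+2 parts. Complete it by (1), with bk in place of k, using the tree Opt and the costs w. The resulting set H connects S, so the optimality of Opt gives

$$w(H)\ge c(H)-c(L)\ge c(\mathrm{Opt})-c(L)=w(\mathrm{Opt}).$$

Since w ≤ c′, it follows that

$$w(\mathrm{Opt})\le c'(\mathrm{Opt}')-c'(B_{bk})+w(A_{b^2k})+w(\mathrm{Opt})/q. \tag{3}$$

When we add (2) and (3), the cost of B_{bk} cancels:

$$c'(\mathrm{Sol})\le c'(\mathrm{Opt}')+\big(w(A_{b^2k})-w(A_k)\big)+\frac{c'(\mathrm{Opt}')+w(\mathrm{Opt})}{q}.$$

Average this over the q values k = 1, b², b⁴, …, b^{2q−2}. The differences telescope to w(A_K) − w(A_1) ≤ w(Opt). Moreover, w(Opt) ≤ 2c′(Opt′) by (ii). Therefore

$$c'(\mathrm{Sol})\le c'(\mathrm{Opt}')+\frac{c'(\mathrm{Opt}')+2w(\mathrm{Opt})}{q}\le\Big(1+\frac5q\Big)c'(\mathrm{Opt}')\le(1+\varepsilon)\,c'(\mathrm{Opt}').\qquad∎$$

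It remains to choose L.

**Theorem 1.** *For every ε > 0, Terminal Removal with an optimal old tree has a deterministic (1+ε)-approximation algorithm running in time f(ε) times a fixed polynomial in the input size. In particular, for fixed ε > 0 and every σ ≥ 1, the ratio (3σ−2)/(2σ−1)+ε is achievable in polynomial time.*

*Proof.* Let L be a key path of Opt that ends at the removed terminal t, and let u be its other end. Condition (i) of Lemma 3 holds because c′ = c.

For (ii), we find a path P from u to S′ with c(P) ≤ c(Opt ∖ L)/2. If u is a terminal, then u ∈ S′ and we take the empty path. Otherwise at least two edge-disjoint branches of Opt ∖ L start at u. Each contains a leaf of Opt other than t, which belongs to S′, and we take P in the cheaper branch.

The set Opt′ ∪ P ∪ L connects S, so

$$c(\mathrm{Opt})\le c(\mathrm{Opt}')+\tfrac12\,c(\mathrm{Opt}\setminus L)+c(L).$$

This rearranges to (ii), and Lemma 3 applies. The last claim holds because (3σ−2)/(2σ−1) ≥ 1. ∎

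## 4 Edge Cost Increase

For the second modification, only the choice of L changes.

**Theorem 2.** *For every ε > 0, Edge Cost Increase with an optimal old tree has a deterministic (1+ε)-approximation algorithm running in time f(ε) times a fixed polynomial in the input size. In particular, for fixed ε > 0 and every σ ≥ 1, the ratio (2σ−1)/σ+ε is achievable in polynomial time.*

*Proof.* Let L be the key path of Opt containing e\*, or any key path if e\* ∉ Opt. Then (i) holds. So does (ii), because

$$c(\mathrm{Opt}\setminus L)\le c(\mathrm{Opt})\le c(\mathrm{Opt}')\le c'(\mathrm{Opt}').$$

Apply Lemma 3, and note that (2σ−1)/σ ≥ 1. ∎

## 5 Concluding remarks

Table 1 compares the results for the two modifications and the tools behind them.

| Source | Terminal Removal | Edge Cost Increase | Main tools |
|---|---|---|---|
| Bilò, Zych [3] | (3σ−2)/(2σ−1)+ε | (2σ−1)/σ+ε | binary subtrees, guessing, σ-approximation |
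| Goyal, Mömke [7] | (10σ−7)/(7σ−4)+ε | (7σ−4)/(4σ−1)+ε | Borchers–Du, σ-approximation |
| Bilò [1] | 1+ε | 1+ε | Borchers–Du, guessing, telescoping |
| This paper | 1+ε | 1+ε | Lemma 2, telescoping |

**Table 1.** Approximation ratios when the old tree is optimal.

Bilò [1] also treats terminal addition and edge cost decrease, and allows an approximate old tree for some modifications. We have not reproved those results.

Both problems studied here are strongly NP-hard, so they have no fully polynomial approximation scheme unless P = NP (see [1]). Our factor f(ε) is doubly exponential in O(ε⁻¹ log ε⁻¹), and we do not know whether it can be reduced to 2^{poly(1/ε)}.
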